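# Optimal static correction of finite-dimensional lithium-ion battery models under bounded currents, sharp error rates and observer design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalil, Postoyan and Raël showed that a static correction makes a finite-volume single particle model agree asymptotically with the underlying linear diffusion equation, at the mesh nodes, for constant currents and uniform initial data. We determine what static corrections can achieve for arbitrary bounded currents, over the whole particle. On every mesh, we construct a linear correction whose worst-case error is minimal among all corrections, linear or not. A variant, whose error is at most twice as large, is also asymptotically exact for every convergent current. For $N$ shells of non-increasing widths, all at least a constant times $1/N$, the minimal normalized error is asymptotically $\frac16\sqrt{\pi/(2|\operatorname{tr}A|)}$ up to an explicit consistency term, where $A$ is the state matrix. For equal widths this gives $\frac{\sqrt\pi}{12}N^{-3/2}$, whereas the error of the earlier correction is asymptotically at least $1/(12N)$. When radii and exchange coefficients may both be chosen, the best error is $\exp(-\pi\sqrt{N/2}+O(\log N))$, and no $N$-dimensional model depending continuously on its input has a better rate. Finally, for open circuit voltages with slopes between two negative constants, we design an observer that inherits these rates when it is fed with the noise-free voltage of the diffusion model.

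## I. Introduction

The safe operation of a lithium-ion battery depends on the lithium concentrations inside its electrodes, which no sensor provides. Electrochemical models describe them by partial differential equations (PDE) [2]. The single particle model (SPM) keeps one spherical diffusion equation per electrode. An on-board estimator has to replace this equation by a few ordinary differential equations, and it matters how much accuracy is lost in doing so.

Several reductions are in use, including conservative finite-volume schemes [3]–[5], Padé approximants [6] and modal truncation [7]. Their accuracy under varying currents is mostly assessed by simulation. Khalil, Postoyan and Raël [1] keep the finite-volume dynamics and apply a static correction to the state. Their main theorem states that the corrected nodal concentrations have zero asymptotic error when the current is constant and the initial profile is uniform. They observe improvements for varying currents as well, but prove no bound in that case.

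In this work, we treat all bounded currents and measure the error uniformly over the particle. The contributions are the following.

1. On any mesh, we identify the smallest worst-case error $E$ of a static correction and attain it with a linear one. A variant has asymptotic error at most $E$ times the asymptotic oscillation of the input, for any bounded initial profile whose mean is known (Theorem 1). Constant inputs give the asymptotic exactness obtained in [1, Theorem 1].
2. On a class of monotone meshes, we compute $E$ asymptotically, with its constant, up to a consistency term (Theorem 2). With equal shell widths, the order improves from at best $N^{-1}$ for the correction of [1] to $N^{-3/2}$, with no change in the dynamics. With equal shell volumes, no correction of the scheme of [1] beats the order $N^{-1}$, but centering the fluxes restores $N^{-3/2}$ (Corollary 1).
3. When radii and exchange coefficients are free, the best error is $e^{-\pi\sqrt{N/2}}$ up to powers of $N$. The lower bound holds for every $N$-dimensional state that depends continuously on the input (Theorem 3).
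4. For open circuit voltages with slopes between two negative constants, known total lithium and noise-free measurements, a small-gain observer driven by the PDE voltage has asymptotic error $O(E)$, with mesh-independent constants (Theorem 4).

The closest mathematical results we know of concern a single transfer function or kernel with free poles. Optimal grids [8], [9] realize rational approximants of a boundary impedance by three-point schemes. Root-exponential rates go back to Newman [10], and sharp exponents for scalar exponential sums were recently proved by Darrow [11]. Here the entire profile must be recovered from one state, and in Theorems 1 and 2 the poles are imposed by the mesh.

Several of our tools are classical. The optimality of linear maps is Smolyak's principle in optimal recovery [12]. Combining duality with Blaschke products comes from Müntz approximation [13]. Passing to a limit problem of exponential type is an idea of Bernstein, and we solve ours with Bohr's inequality [14]. Theorem 3 uses the point distribution of Ganelius [15] and the Borsuk–Ulam argument of [16].

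Section II introduces the models. Section III presents the corrections and their errors. Section IV deals with the best model of a given dimension and Section V with state estimation. Section VI concludes, and two technical proofs are collected in the Appendix.

**Notation.** We write $\langle v,v'\rangle:=\int_0^1 3r^2vv'\,dr$, with norm $\|\cdot\|$, and $\bar v:=\langle v,1\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Lebesgue norms, on $(0,\infty)$ unless the context indicates otherwise. The Laplace transform of $f$ is $\hat f$, and $*$ is convolution on $(0,\infty)$. Inputs are bounded and measurable, and $\operatorname{osc}(m):=\limsup_{t\to\infty}m(t)-\liminf_{t\to\infty}m(t)$. The vector of ones is $\mathbf 1$. Positive constants $C$ and $\eta$ may change from line to line and never depend on $N$.

## II. Preliminaries on the class of SPM models

We work in the physical setting of [1].

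**Standing Assumption 1.** Each electrode is represented by one spherical particle with a constant diffusion coefficient. Electrolyte and thermal dynamics are ignored. □

Consider electrode $s\in\{\mathrm{neg},\mathrm{pos}\}$, with particle radius $R_s$ and diffusion coefficient $D_s$. We measure the radius in units of $R_s$ and time in units of $\tau_s:=R_s^2/D_s$. We set $m:=\tau_sm_s$, where $m_s$ is the input of [1], which is proportional to the current. The concentration satisfies

$$\partial_tc=r^{-2}\partial_r(r^2\partial_rc),\qquad \partial_rc(0,t)=0,\qquad \partial_rc(1,t)=m(t)/3. \tag{1}$$

As in [1], no saturation constraint is imposed on $c$.

Let $\beta_k=(k+\frac12)\pi+O(1/k)$, $k\ge1$, be the positive roots of $\tan\beta=\beta$. The nonzero decay rates of (1) and their eigenfunctions are

$$\mu_k:=\beta_k^2,\qquad \phi_k(r):=\frac{\sin\beta_kr}{r\sin\beta_k}.$$

We have $\|\phi_k\|^2=\frac32$, $|\phi_k(r)|\le C\min(k,1/r)$ and $|\phi_k'|\le Ck^2$. Moreover, with $d:=1-r$ and uniformly on $[0,1]$,

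$$r\phi_k(r)=\cos\beta_kd-\beta_k^{-1}\sin\beta_kd=\cos\big((k+\tfrac12)\pi d\big)+O(1/k). \tag{2}$$

Since $\dot{\bar c}=m$ and $\frac{d}{dt}\langle c,\phi_k\rangle=-\mu_k\langle c,\phi_k\rangle+m$, the solution is, for $t>0$,

$$c(r,t)=\bar c(t)+\frac23\sum_{k\ge1}\langle c(\cdot,0),\phi_k\rangle\phi_k(r)e^{-\mu_kt}+(g_r*m)(t),\qquad g_r(t):=\frac23\sum_{k\ge1}\phi_k(r)e^{-\mu_kt}. \tag{3}$$

The Laplace transform of $1+g_r$ is the transfer function recalled in [1, Section III.B],

$$F(r,p)=\frac{\sinh(r\sqrt p)}{3r(\sqrt p\cosh\sqrt p-\sinh\sqrt p)}. \tag{4}$$

Let $N\ge2$ and $n:=N-1$. A *shell model* is given by radii $0=r_0<\dots<r_N=1$ and distances $w_1,\dots,w_n>0$. With $h_i:=r_i-r_{i-1}$, $V_i:=r_i^3-r_{i-1}^3$ and $\kappa_i:=3r_i^2/w_i$, it reads

$$V_i\dot x_i=\kappa_i(x_{i+1}-x_i)-\kappa_{i-1}(x_i-x_{i-1}),\qquad i=1,\dots,N. \tag{5}$$

The second term is absent for $i=1$, and the first term is replaced by $m$ for $i=N$. We write (5) as $\dot x=Ax+Bm$. The models of [1] are those with $w_i=h_{i+1}$. We call the choice $w_i=(h_i+h_{i+1})/2$ *centered*.

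We identify $x$ with the step function equal to $x_i$ on $(r_{i-1},r_i)$. Then $A$ is self-adjoint and $-\langle Ax,x\rangle=\sum_i\kappa_i(x_{i+1}-x_i)^2$. Being tridiagonal and irreducible, $-A$ has simple eigenvalues $0<\lambda_1<\dots<\lambda_n$, and its eigenvectors have a nonzero last entry. Let $\psi_j$ be the eigenvector for $\lambda_j$ whose last entry is 1, and let $z_j:=\langle x,\psi_j\rangle$. Then

$$\dot{\bar x}=m,\qquad \dot z_j=-\lambda_jz_j+m. \tag{6}$$

Finally, we define

$$\Sigma:=|\operatorname{tr}A|=\sum_{j=1}^n\lambda_j=\sum_{i=1}^n\kappa_i\Big(\frac1{V_i}+\frac1{V_{i+1}}\Big).$$

## III. Concentrations correction

### A. Main results

Let $\mathcal E:=\operatorname{span}\{e^{-\lambda_1t},\dots,e^{-\lambda_nt}\}$. For each $r\in[0,1]$, let $\gamma_r(t)=\sum_ja_j(r)e^{-\lambda_jt}$ be a best $L^1$ approximation of $g_r$ from $\mathcal E$, and put

$$E:=\sup_{r\in[0,1]}\|g_r-\gamma_r\|_1 .$$

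Lemma 1 below shows that these objects are well defined and that $E<\infty$. We propose the corrections

$$c^\star(r,t):=\bar x(t)+\sum_{j=1}^na_j(r)z_j(t),\qquad c^\circ(r,t):=c^\star(r,t)+\lambda_1z_1(t)\int_0^\infty(g_r-\gamma_r). \tag{7}$$

Both have the form $\bar x-\sum_iK_i(r)(\bar x-x_i)$, with coefficients obtained offline from a convex problem in $n$ variables. The correction of [1] at $r=r_j$ is $\bar x-K_j(\bar x-x_j)$, with a single coefficient.

**Theorem 1.** For any shell model, the following holds.

(i) If $c(\cdot,0)\equiv c_0$ and $x(0)=c_0\mathbf 1$, then for any input $m$, any $r\in[0,1]$ and any $t\ge0$,
$$|c^\star(r,t)-c(r,t)|\le E\|m\|_\infty,\qquad |c^\circ(r,t)-c(r,t)|\le2E\|m\|_\infty .$$

(ii) If $c(\cdot,0)$ is bounded and $\bar x(0)=\bar c(0)$, then for any input $m$,
$$\limsup_{t\to\infty}\ \sup_r|c^\circ(r,t)-c(r,t)|\le E\operatorname{osc}(m).$$

(iii) For the initial data in (i) and any function $\Phi$, there is an input with $\|m\|_\infty\le1$ such that
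$$\limsup_{t\to\infty}\ \sup_r|\Phi(r,t,x(t),m(t))-c(r,t)|\ge E.\qquad\square$$

Thus $E$ is exactly the smallest worst-case error of a static correction. By item (ii), $c^\circ$ is asymptotically exact at all radii for every convergent input. To evaluate $E$, we restrict the mesh.

**Assumption 1.** For a fixed $\theta>0$, we have $h_1\ge\dots\ge h_N\ge\theta/N$ and $h_{i+1}\le w_i\le h_i$ for $i=1,\dots,n$. □

Under Assumption 1, constants may depend on $\theta$. We measure the consistency of the scheme by

$$\delta:=\sum_{i=1}^NV_ih_i^2+\sum_{i=1}^nr_i^4\Big|w_i-\frac{h_i+h_{i+1}}2\Big| .$$

**Theorem 2.** Along any sequence of shell models satisfying Assumption 1 with $N\to\infty$, we have $\eta N^3\le\Sigma\le CN^3$ and

$$E=\frac16\sqrt{\frac{\pi}{2\Sigma}}+o(N^{-3/2})+O(\delta).\qquad\square$$

**Corollary 1.** The following holds as $N\to\infty$.

(i) For equal widths, $r_i=i/N$ and $w_i=1/N$, we have $E\sim\frac{\sqrt\pi}{12}N^{-3/2}$. For the correction of [1], the supremum of the surface error over $t\ge0$ and $\|m\|_\infty\le1$, from uniform initial data, is at least $(1+o(1))/(12N)$.

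(ii) For equal volumes, $r_i=(i/N)^{1/3}$, with centered distances, we have $E\sim\frac1{36}\sqrt{7\pi/3}\,N^{-3/2}$.

(iii) For equal volumes with $w_i=h_{i+1}$, we have $\eta/N\le E\le C/N$. □

**Remark 1.** Under Assumption 1, the fastest mode of (5) has a rate of order $N^2$. This suggests that a boundary layer of width $1/N$ cannot be resolved. Theorem 2 shows that the relevant rate is the sum of all the rates, which is of order $N^3$. The extra information is only accessible by combining many shells. □

We study the kernels $g_r$ in Section III.B and prove Theorem 1 in Section III.C. Sections III.D and III.E describe the inputs that the model does not see, and their limit as $N\to\infty$. Theorem 2 and Corollary 1 are proved in Sections III.F and III.G.

### B. Properties of the concentrations for model (1)

For bounded $f$, let $P_f(r):=\int_0^\infty g_rf$. This is the deviation from the mean produced by an input whose value $t$ time units earlier was $f(t)$.

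**Lemma 1.** We have $G:=\sup_r\|g_r\|_1<\infty$. For $\|f\|_\infty\le1$ and any integer $k_0\ge4$,

$$|P_f(r)|\le C\sum_{k\ge1}|\hat f(\mu_k)|\quad(r\ge\tfrac12),\qquad |P_f(r)|\le Ce^{-\sqrt{k_0}}+C\sum_{k\le k_0}k|\hat f(\mu_k)|\quad(r\le\tfrac12).\qquad\square$$

**Proof.** For $r\ge\frac12$, the $\phi_k(r)$ are uniformly bounded. The series defining $g_r$ then converges absolutely in $L^1$, and both claims follow.

Let $r\le\frac12$ and $J:=\lfloor\sqrt{k_0}\rfloor\ge2$. By (4), $|F(r,p)|\le C|p|^{-1}e^{-\eta\sqrt{|p|}}$ for $|\arg p|\le3\pi/4$. Hence $g_r^{(J)}(t)=\frac1{2\pi\mathrm i}\int p^JF(r,p)e^{pt}dp$, the integral being taken along the rays $\arg p=\pm3\pi/4$. Integrating in $t$ gives, for an absolute constant $C_0$,

$$\|g_r^{(J)}\|_1\le C\int_0^\infty\rho^{J-2}e^{-\eta\sqrt\rho}d\rho\le(C_0J^2)^J .$$

Let $\epsilon:=1/(eC_0J^2)$ and $(Tg)(t):=g(t+\epsilon)$. Then $\|(1-T)^Jg_r\|_1\le\epsilon^J\|g_r^{(J)}\|_1\le e^{-J}$. The remainder is

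$$g_r-(1-T)^Jg_r=\frac23\sum_k\big[1-(1-e^{-\epsilon\mu_k})^J\big]\phi_k(r)e^{-\mu_kt}.$$

The bracket lies between 0 and $\min(1,Je^{-\epsilon\mu_k})$. For $k>k_0\ge J^2$ we have $\epsilon\mu_k\ge\eta k$, so these terms have total $L^1$ norm at most $Ce^{-\eta k_0}$. For $k\le k_0$ we use $|\phi_k|\le Ck$. This proves the second inequality, and the choice $k_0=4$ bounds $\|g_r\|_1$. ∎

Define the set of *invisible inputs*

$$\mathcal N:=\{f:\ \|f\|_\infty\le1,\ \hat f(\lambda_1)=\dots=\hat f(\lambda_n)=0\}.$$

It is the unit ball of the annihilator of $\mathcal E$. The Hahn–Banach theorem therefore gives

$$E=\sup_{f\in\mathcal N}\ \sup_r|P_f(r)|. \tag{8}$$

### C. Proof of Theorem 1

Let $\gamma_r^\circ(t):=\gamma_r(t)+\lambda_1e^{-\lambda_1t}\int_0^\infty(g_r-\gamma_r)$ and $e_r:=g_r-\gamma_r^\circ$. Then $\|e_r\|_1\le2E$ and $\int_0^\infty e_r=0$. For the initial data in (i), equations (3) and (6) give $c-c^\star=(g_r-\gamma_r)*m$ and $c-c^\circ=e_r*m$. This proves (i).

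Since $\|\gamma_r\|_1\le2G$ and $\mathcal E$ is finite-dimensional, the $a_j(r)$ are bounded in $r$. Consequently $\int_t^\infty|e_r|\to0$ uniformly in $r$. Likewise, for the initial data in (ii), $c-c^\circ-e_r*m$ consists of free responses that tend to zero uniformly in $r$. Let $m_0$ be the midpoint of $\liminf m$ and $\limsup m$. Then

$$(e_r*m)(t)=\big(e_r*(m-m_0)\big)(t)-m_0\int_t^\infty e_r .$$

As $\limsup|m-m_0|=\operatorname{osc}(m)/2$, item (ii) follows.

For (iii), fix $\epsilon>0$. By (8) and the symmetry of $\mathcal N$, there are $r$ and $f\in\mathcal N$ with $P_f(r)>E-\epsilon$. Let $f_T$ equal $f$ on $[0,T]$, $-T^{-1}\int_0^Tf$ on $(T,2T]$, and 0 afterwards. It is bounded by 1 and has zero integral. As $T\to\infty$, $\hat f_T(\lambda_j)\to0$ and $P_{f_T}(r)\to P_f(r)$.

The functions $1,e^{-\lambda_1t},\dots,e^{-\lambda_nt}$ are independent on $[0,1]$. We can thus cancel the numbers $\hat f_T(\lambda_j)$ by a perturbation supported in $[0,1]$, with zero integral and supremum norm $o(1)$. After normalization we obtain, for a large $T\ge1$, a function $f_*\in\mathcal N$ supported in $[0,2T]$, with zero integral and $P_{f_*}(r)>E-2\epsilon$.

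Suppose that $m$ is defined up to time $t_0$, and let $t_1:=t_0+2T$. Extend it by $m(t)=\pm f_*(t_1-t)$ on $(t_0,t_1)$ and $m(t_1)=0$. By (6), both signs lead to the same $x(t_1)$, and hence to the same value of $\Phi$. The two values of $c(r,t_1)$ differ by $2P_{f_*}(r)$. One sign therefore produces an error larger than $E-2\epsilon$. Repeating this step along a sequence $\epsilon\to0$ proves (iii). ∎

### D. Properties of the invisible inputs for model (5)

We first locate the eigenvalues. The proof is in the Appendix.

**Lemma 2.** Under Assumption 1, for $k=1,\dots,n$,
$$k^2\le\lambda_k\le Ck^2,\qquad|\lambda_k-\mu_k|\le C\delta k^{10}.\qquad\square$$

In particular, $\eta N^3\le\Sigma\le CN^3$ and $\lambda_n/\Sigma\le C/N$.

**Lemma 3.** Let $f\in\mathcal N$. For $\operatorname{Re}\zeta>b>0$,

$$|\hat f(1/\zeta)|\le\frac{|\zeta|^2}b\prod_{j:\,b\lambda_j<1}\left|\frac{1-\lambda_j\zeta}{1+\lambda_j(\zeta-2b)}\right|. \tag{9}$$

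If Assumption 1 holds, then

$$|\hat f(\mu_k)|\le C\delta e^{-\eta k}\quad(k\le n),\qquad|\hat f(\mu_k)|\le C\mu_k^{-1}e^{-\eta\Sigma/\mu_k}\quad(k>n).\qquad\square \tag{10}$$

**Proof.** From $|\hat f(z)|\le1/\operatorname{Re}z$ we get $|\zeta^{-2}\hat f(1/\zeta)|\le1/\operatorname{Re}\zeta$. In the half-plane $\operatorname{Re}\zeta>b$, this function is bounded by $1/b$ and vanishes at the points $1/\lambda_j>b$. Division by the corresponding Blaschke factors preserves the bound, which is (9).

Taking $\zeta=1/\mu_k$ and $b=\zeta/2$ gives

$$|\hat f(\mu_k)|\le\frac2{\mu_k}\prod_{j=1}^n\min\big(1,|1-\lambda_j/\mu_k|\big).$$

By Lemma 2, there is $\eta_0\in(0,1)$ such that $\lambda_j\le\mu_k$ whenever $j\le\eta_0\min(k,n)$. Each of these factors is at most $e^{-j^2/\mu_k}$, so their product is at most $C\exp(-\eta\min(k,n)^3/\mu_k)$. This settles $k>n$. For $k\le n$ we also keep the factor $j=k$, which is at most $C\delta k^8$, and absorb $k^8$ by decreasing $\eta$. ∎

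### E. The limit problem

We now rescale time by $\Sigma$. Let $\mathcal N_\infty$ be the set of real functions $f$ with $\|f\|_\infty\le1$ and

$$|\hat f(1/\zeta)|\le b^{-1}|\zeta|^2e^{-2(\operatorname{Re}\zeta-b)}\qquad\text{for all }\operatorname{Re}\zeta>b>0. \tag{11}$$

For real $z>0$, the choice $b=1/(2z)$ gives $|\hat f(z)|\le2z^{-1}e^{-1/z}\le C/(1+z)$. Hence

$$W_f(D):=\frac2{3\pi}\int_0^\infty\hat f(\xi^2)\cos(\xi D)\,d\xi$$

is continuous and tends to 0 as $D\to\infty$.

**Lemma 4.** Consider a sequence of models as in Theorem 2, and invisible inputs $f_N$ of these models such that $f_N(\cdot/\Sigma)\to f$ weakly-$*$ in $L^\infty$. Then $f\in\mathcal N_\infty$ and, uniformly for $d\in[0,\frac12]$,

$$\sqrt\Sigma\,P_{f_N}(1-d)=\alpha(d)W_f(d\sqrt\Sigma)+o(1)+O(\delta\sqrt\Sigma),\qquad\alpha(d):=\frac{\pi d}{2(1-d)\sin(\pi d/2)},$$

where $\alpha(0):=1$. The constant in the last error term depends only on $\theta$. □

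**Proof.** The functions $F_N(z):=\Sigma\hat f_N(\Sigma z)$ converge to $\hat f$ locally uniformly in $\operatorname{Re}z>0$. They satisfy (9) with $\lambda_j/\Sigma$ in place of $\lambda_j$. These numbers have sum 1 and their maximum tends to 0. The product in (9) therefore tends to $e^{-2(\operatorname{Re}\zeta-b)}$, which proves (11).

By (2), (3) and the first bound in (10),

$$\sqrt\Sigma\,P_{f_N}(1-d)=\frac2{3(1-d)\sqrt\Sigma}\sum_{k>n}F_N\Big(\frac{\mu_k}\Sigma\Big)\Big[\cos\big((k+\tfrac12)\pi d\big)+O(1/N)\Big]+O(\delta\sqrt\Sigma).$$

Let $S_N(\xi):=F_N(\mu_k/\Sigma)$ when $k\pi\le\xi\sqrt\Sigma<(k+1)\pi$ with $k>n$, and $S_N(\xi):=0$ otherwise. The second bound in (10) gives $|S_N(\xi)|\le C/(1+\xi^2)$. Since $N/\sqrt\Sigma\to0$, we have $S_N(\xi)\to\hat f(\xi^2)$ for every $\xi>0$, and thus in $L^1$. In particular, the $O(1/N)$ terms contribute $o(1)$. It remains to use the identity

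$$\int_0^\infty S_N(\xi)\cos(\xi d\sqrt\Sigma)\,d\xi=\frac{2\sin(\pi d/2)}{d\sqrt\Sigma}\sum_{k>n}F_N\Big(\frac{\mu_k}\Sigma\Big)\cos\big((k+\tfrac12)\pi d\big).\qquad∎$$

We use Bohr's inequality in the following form [14]. *If $M\in L^\infty(\mathbb R)$ and its Fourier transform vanishes on $(-\sigma,\sigma)$, then $M$ has a primitive whose Fourier transform vanishes on the same interval and whose supremum norm is at most $\frac\pi{2\sigma}\|M\|_\infty$.* From now on,

$$\sigma:=2\sqrt2,\qquad E_0:=\frac2{3\sqrt\pi}\cdot\frac\pi{2\sigma}=\frac16\sqrt{\frac\pi2}.$$

**Lemma 5.** For any $f\in\mathcal N_\infty$ and $D\ge0$, we have $|W_f(D)|\le E_0$. □

**Proof.** Let $M(y):=\operatorname{sgn}(y)f(y^2)$, so that $\hat f(1/\zeta)=\int_{\mathbb R}ye^{-y^2/\zeta}M(y)\,dy$. We first show that the Fourier transform of $M$ vanishes on $(-\sigma,\sigma)$.

Take $\chi\in C_c^\infty(0,\sigma)$ and write $\chi(\xi)=\xi\chi_1(\xi^2/4)$, where $\chi_1$ is supported in $(0,s_0]$ for some $s_0<2$. The function $X(\zeta):=\int\chi_1(s)e^{\zeta s}ds$ is $O(|\zeta|^{-3}e^{s_0\operatorname{Re}\zeta})$ in the right half-plane. For $a>1$ and $\operatorname{Re}\zeta>0$, we have

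$$\chi_1(s)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=a}X(\zeta)e^{-\zeta s}d\zeta,\qquad\int_0^\infty\xi e^{-\zeta\xi^2/4}\sin(\xi y)\,d\xi=2\sqrt\pi\,\zeta^{-3/2}ye^{-y^2/\zeta}.$$

Therefore

$$\int_{\mathbb R}M(y)\int_0^\infty\chi(\xi)\sin(\xi y)\,d\xi\,dy=\frac1{\mathrm i\sqrt\pi}\int_{\operatorname{Re}\zeta=a}X(\zeta)\zeta^{-3/2}\hat f(1/\zeta)\,d\zeta .$$

Fubini's theorem applies because $\int_{\mathbb R}|ye^{-y^2/\zeta}|dy=|\zeta|^2/a$. By (11) with $b=1$, the right side is $O(e^{-(2-s_0)a})$. Letting $a\to\infty$ shows that the left side is zero.

As $M$ is odd, the support of its Fourier transform meets $(-\sigma,\sigma)$ at most at 0. Convolve $M$ with an even Schwartz function whose transform is supported in $(-\sigma,\sigma)$ and equals 1 near 0. The result is a bounded odd polynomial, hence zero. So 0 is not in the support either.

Two applications of Bohr's inequality give a primitive $M_1$ of $M$ with $|M_1|\le\pi/(2\sigma)$, and a bounded primitive of $M_1$. By dominated convergence, $W_f(D)$ is the limit of the same integral with $\hat f(\xi^2+\epsilon)$ in place of $\hat f(\xi^2)$. Integrating first in $\xi$, we obtain

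$$W_f(D)=\lim_{\epsilon\downarrow0}\frac2{3\sqrt\pi}\int_0^\infty\vartheta(y)e^{-\epsilon y^2}M(y)\,dy,\qquad\vartheta(y):=e^{-D^2/(4y^2)}. \tag{12}$$

For $D>0$, the function $\vartheta$ increases from 0 to 1, and the integral in (12) equals

$$-\int_0^\infty\vartheta'e^{-\epsilon y^2}M_1\,dy+\int_0^\infty2\epsilon ye^{-\epsilon y^2}\vartheta M_1\,dy .$$

The first term has modulus at most $\pi/(2\sigma)$. In the second, the factor multiplying $M_1$ vanishes at both ends and has total variation $O(\sqrt\epsilon)$. Another integration by parts shows that this term tends to 0. The case $D=0$ follows by continuity. ∎

### F. Proof of Theorem 2

*Upper bound.* By (8), choose invisible inputs $f_N$ with $\sup_r|P_{f_N}(r)|\ge E-N^{-2}$. Every subsequence has a further subsequence along which $f_N(\cdot/\Sigma)$ has a weak-$*$ limit $f$, so it suffices to argue along such a subsequence.

For $r\le\frac12$, Lemma 1 with $k_0=n$ and (10) give $|P_{f_N}(r)|\le C(\delta+e^{-\sqrt n})$. For $r\ge\frac12$ we apply Lemma 4. The function $\alpha$ is continuous with $\alpha(0)=1$, and $W_f$ vanishes at infinity. Lemma 5 thus yields $\sup_d|\alpha(d)W_f(d\sqrt\Sigma)|\le E_0+o(1)$. Hence $E\le(E_0+o(1))\Sigma^{-1/2}+C\delta$.

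*Lower bound.* Fix $\sigma'>\sigma$, and let $S(y)=\sum_jb_j\sin(j\sigma'y)$ be a Fejér mean of $\operatorname{sgn}\sin(\sigma'y)$, so that $|S|\le1$. Let $\omega$ be a real even Schwartz function with $|\omega|\le1=\omega(0)$ and compactly supported Fourier transform. For small $\epsilon>0$,

$$M(y):=S(y)\omega(\epsilon y)=\int_0^\infty\chi(\xi)\sin(\xi y)\,d\xi\qquad\text{for some }\chi\in C_c^\infty(\sigma,\infty).$$

Define the bounded, rapidly decreasing functions

$$f(t):=M(\sqrt t),\qquad f_0(t):=\int_0^\infty\chi\big(\sqrt{\xi^2+\sigma^2}\big)\sin(\xi\sqrt t)\,d\xi .$$

The Laplace transform of $\sin(\xi\sqrt t)$ is $\frac{\sqrt\pi}2\xi z^{-3/2}e^{-\xi^2/(4z)}$. Since $\sigma^2/4=2$, a change of variable gives $\hat f(z)=e^{-2/z}\hat f_0(z)$.

Let $u_N\in L^2(0,\infty)$ be the real function with Laplace transform $\Theta_N\hat f_0$, where

$$\Theta_N(z):=\prod_{j=1}^n\frac{z-\lambda_j/\Sigma}{z+\lambda_j/\Sigma}.$$

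On the imaginary axis, $\Theta_N(z)-e^{-2/z}$ tends to 0 for $z\ne0$ and has modulus at most $\min(2,4/|z|)$. It therefore tends to 0 in $L^2(\mathrm i\mathbb R)$. Fourier inversion and the Cauchy–Schwarz inequality give $\|u_N-f\|_\infty\to0$.

The input $f_N(t):=u_N(\Sigma t)/\max(1,\|u_N\|_\infty)$ is invisible, and $f_N(\cdot/\Sigma)\to f$ uniformly. Using (8), Lemma 4 at $d=0$ and (12), we obtain

$$\liminf_{N\to\infty}\sqrt\Sigma\,(E+C\delta)\ge W_f(0)=\frac2{3\sqrt\pi}\int_0^\infty S(y)\omega(\epsilon y)\,dy,$$

where $C$ depends only on $\theta$. As $\epsilon\to0$, the integral tends to $\sum_jb_j/(j\sigma')$. As the order of the Fejér mean grows, this sum increases to $\sum_{j\text{ odd}}4/(\pi j^2\sigma')=\pi/(2\sigma')$. Letting $\sigma'\downarrow\sigma$ gives the lower bound $E_0$. ∎

### G. Proof of Corollary 1

(i) Here $\delta=N^{-2}$, $\kappa_i=3i^2/N$ and $V_i=(3i^2-3i+1)/N^3$. Hence $\Sigma\sim2N^3$, and Theorem 2 gives the asymptotics of $E$.

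The corrected surface concentration of [1] is $\bar x+K_N(x_N-\bar x)$, where $K_N$ matches the steady state. For $m\equiv1$, that state satisfies $c(1,t)-\bar c=1/15$ and $\kappa_i(x_{i+1}-x_i)=r_i^3$. The latter gives $x_N-\bar x=\frac1{3N}\sum_{i\le n}r_i^4$. Thus $K_N\ge1$ and $K_N\to1$.

For $p>0$, the vector $(p-A)^{-1}B$ is nonnegative, because $A$ has nonnegative off-diagonal entries. Its mean is $1/p$, so its last entry is at most $1/(V_Np)$. Also $F(1,p)\ge1/(3\sqrt p)$, since $y\coth y\le1+y$ for $y>0$. The worst-case error is the $L^1$ norm of the error kernel, which dominates the Laplace transform of that kernel. It is therefore at least

$$\sup_{p>0}\Big(\frac1{3\sqrt p}-\frac{K_N}{V_Np}\Big)=\frac{V_N}{36K_N}\sim\frac1{12N}.$$

(ii) We have $h_i=\frac13N^{-1/3}\int_{i-1}^iy^{-2/3}dy$, so Assumption 1 holds with $\theta=\frac13$ and $\delta=O(N^{-5/3})$. Moreover $\kappa_i=9N^{-1/3}i^{4/3}(1+O(1/i))$, which gives $\Sigma=2N\sum_i\kappa_i\sim\frac{54}7N^3$. Theorem 2 applies.

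(iii) Since $h_i-h_{i+1}\le CN^{-1/3}i^{-5/3}$, we now have $\delta=O(1/N)$, and Theorem 2 gives the upper bound.

The integral formula for $h_i$ implies $h_i\ge(1+1/N)^{2/3}h_{i+1}$. Each $\kappa_i$ thus exceeds its centered value by a factor of at least $1+\eta/N$. By the Rayleigh principle, so does $\lambda_1$. The centered value of $\lambda_1$ is $\mu_1+O(N^{-5/3})$ by Lemma 2, so $\lambda_1-\mu_1\ge\eta/N$ for large $N$.

Define $f$ by $\hat f(z)=(z+1)^{-2}\prod_j\frac{z-\lambda_j}{z+\lambda_j}$. Fourier inversion gives $\|f\|_\infty\le\frac12$, so $f\in\mathcal N$. At $z=\mu_1$, the product over $j\ge2$ stays away from zero, because $\lambda_2\to\mu_2$ and $\lambda_j\ge j^2$. Therefore $\eta/N\le|\hat f(\mu_1)|=|\langle P_f,\phi_1\rangle|\le\sqrt{3/2}\,E$. ∎

## IV. Best model of a given dimension

### A. Main result

We now allow the radii $r_i$ and the distances $w_i$ to be chosen independently. The model remains a conservative chain of shells, but in general it no longer satisfies $w_i=h_{i+1}$. Let $\varepsilon_N:=e^{-\pi\sqrt{N/2}}$.

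**Theorem 3.** There is an absolute constant $C$ such that the following holds for all large $N$.

(i) Some shell model of dimension $N$ has $E\le N^C\varepsilon_N$.

(ii) Let $c(\cdot,0)\equiv c_0$, let $X:L^\infty(0,1)\to\mathbb R^N$ be continuous, and let $\Phi$ be any function. Then some input with $\|m\|_\infty\le1$ satisfies
$$\sup_r|\Phi(r,X(m))-c(r,1)|\ge N^{-C}\varepsilon_N.\qquad\square$$

In item (ii), $X(m)$ stands for the state at time 1 of an arbitrary model. This covers finite-volume, Padé and modal models, as well as nonlinear ones.

The proof uses the next estimate for the points of Ganelius [15]. Estimates of this kind are known, see also [11, Lemma 2.2]. We prove the form we need in the Appendix.

**Lemma 6.** Let $L\ge2$ and $\nu_j:=\exp\big(\pi\sqrt2(\sqrt L-\sqrt j)\big)$ for $j=1,\dots,L$. For $z\ge L$ and $i=1,\dots,L$,

$$\prod_{j}\Big|\frac{z-\nu_j}{z+\nu_j}\Big|\le L^C\varepsilon_L\sqrt z,\qquad\prod_{j\ne i}\Big|\frac{\nu_i-\nu_j}{\nu_i+\nu_j}\Big|\ge L^{-C}\varepsilon_L\sqrt{\nu_i}.\qquad\square$$

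Note that the ratios $\varepsilon_{N\pm1}/\varepsilon_N$ tend to 1.

### B. Proof of Theorem 3(i)

Take $L=n$ in Lemma 6 and set $\lambda_j:=(\nu_{N-j}/n)^{n/N}$. We realize these rates by the classical inverse spectral construction, which also underlies optimal grids [8], [9].

The Lanczos process applied to $\operatorname{diag}(0,\lambda_1,\dots,\lambda_n)$ and the cyclic vector $\mathbf 1$ yields an irreducible symmetric tridiagonal matrix $H$ with this spectrum. After a diagonal change of signs, its entries $H_{i,i+1}$ are negative. By the Perron–Frobenius theorem, $H$ has a positive unit null vector $v$. Put $V_i:=v_i^2$ and $\kappa_i:=-H_{i,i+1}v_iv_{i+1}$. These numbers determine the $r_i$ and $w_i$ of a shell model, whose matrix is $A=-\operatorname{diag}(v)^{-1}H\operatorname{diag}(v)$.

Let $f\in\mathcal N$. In the sector $|\arg z|<\pi n/(2N)$, we have $|z\hat f(z)|\le1/\sin(\pi/(2N))\le N$. The map $z\mapsto nz^{N/n}$ sends this sector conformally onto the right half-plane, and sends the rates $\lambda_j$ to the points $\nu_j$. Division by the Blaschke product and Lemma 6 give

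$$|\hat f(z)|\le N^C\varepsilon_N\,z^{-1/2+1/(2n)},\qquad z\ge1 .$$

For $k\le1/\varepsilon_N$, the factor $\mu_k^{1/(2n)}$ is bounded, so $|\hat f(\mu_k)|\le N^C\varepsilon_N/k$. For larger $k$ we use $|\hat f(\mu_k)|\le1/\mu_k$, and these terms sum to at most $C\varepsilon_N$. Lemma 1 with $k_0=N^2$ then gives $\sup_r|P_f(r)|\le N^C\varepsilon_N$. We conclude by (8). ∎

### C. Proof of Theorem 3(ii)

Take $L=N+1$ in Lemma 6, and set $\rho_j:=N^6\nu_j$. Then $N^6\le\rho_j\le e^{C\sqrt N}$. Let $\mathcal W$ be the span of the functions $e^{-\rho_jt}$, and let $f\in\mathcal W$ satisfy $\|f\|_\infty=1$. We claim that the input $m(t)=f(1-t)$ produces

$$\sup_r|c(r,1)-c_0|\ge N^{-C}\varepsilon_N. \tag{13}$$

*A large value of $\hat f$.* With $\Theta_j(z):=\prod_{i\ne j}\frac{z-\rho_i}{z+\rho_i}$, Lagrange interpolation gives

$$\hat f(z)=\sum_j\frac{2\rho_j\hat f(\rho_j)}{\Theta_j(\rho_j)}\cdot\frac{\Theta_j(z)}{z+\rho_j}.$$

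On the imaginary axis, $|\Theta_j(z)-1|\le2\min(1,\sum_i\rho_i/|z|)$. By Fourier inversion, the function with transform $\Theta_j(z)/(z+\rho_j)$ differs from $e^{-\rho_jt}$ by at most $C\log\sum_i\rho_i\le C\sqrt N$. Since $\|f\|_\infty=1$, Lemma 6 implies that some $\rho=\rho_j$ satisfies

$$|\hat f(\rho)|\ge N^{-C}\varepsilon_N/\sqrt\rho. \tag{14}$$

*An interval of large values.* Let $p_N$ be the Taylor polynomial of degree $N$ of $\hat f$ at $\rho$. We have $|\hat f^{(l)}(\rho)|\le l!\,\rho^{-l-1}$. On $[\rho/2,3\rho/2]$ and for large $N$, this gives $|\hat f-p_N|\le2^{-N}/\rho\le|\hat f(\rho)|/4$.

Markov's inequality on the same interval reads $|p_N'|\le2N^2\rho^{-1}\max|p_N|$. Next to a point where $|p_N|$ is maximal, we thus find a subinterval of length $\rho/(4N^2)$ on which $\hat f$ has constant sign and $|\hat f|\ge|\hat f(\rho)|/4$.

Let $\mathcal K$ be the set of consecutive indices $k$ for which $\mu_k$ lies in this subinterval. As $\rho\ge N^6$, we have $|\mathcal K|\ge\eta\sqrt\rho/N^2$, and every $k\in\mathcal K$ is of order $\sqrt\rho$.

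*A test function.* Let $\varphi:=\sum_{k\in\mathcal K}\phi_k$. By (2), $|r\varphi(r)|\le\min(|\mathcal K|,1/d)+C$, so $\langle|\varphi|,1\rangle\le C\log\rho\le C\sqrt N$. On the other hand, by (3),

$$\langle c(\cdot,1)-c_0,\varphi\rangle=\sum_{k\in\mathcal K}\int_0^1e^{-\mu_kt}f(t)\,dt=\sum_{k\in\mathcal K}\hat f(\mu_k)+O(e^{-N}).$$

By (14), this has modulus at least $N^{-C}\varepsilon_N$. Inequality (13) follows.

Finally, $\dim\mathcal W=N+1$. The Borsuk–Ulam theorem provides $f$ on the unit sphere of $\mathcal W$ whose input satisfies $X(m)=X(-m)$. The inputs $m$ and $-m$ give the same reconstruction and opposite values of $c(\cdot,1)-c_0$. By (13), one of them gives an error of at least $N^{-C}\varepsilon_N$. ∎

## V. State estimation

The observers of [1] are analyzed with the voltage generated by the finite-dimensional model, subject to a matrix inequality. Here the voltage is generated by the PDEs.

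We return to physical time and keep the normalized radius. The inputs are $m_s=b_sI$, where $I$ is the cell current and $b_{\rm pos}>0>b_{\rm neg}$ are known constants. The total quantity of lithium is proportional to $\sum_s\bar c_s/|b_s|$. The measured voltage is

$$y=U_{\rm pos}(c_{\rm pos}(1,t))-U_{\rm neg}(c_{\rm neg}(1,t))+\Omega(I), \tag{15}$$

where the $U_s$ are the open circuit voltages and $\Omega$ is a known function.

**Assumption 2.** There are $k_+\ge k_->0$ such that all difference quotients of $U_{\rm pos}$ and $U_{\rm neg}$ on $\mathbb R$ lie in $[-k_+,-k_-]$. □

The curves used in [1, Section VI] satisfy this assumption. Take any shell model for each electrode, with optimal error $E_s$, and consider the observer

$$\dot{\tilde x}_s=\tau_s^{-1}A_s\tilde x_s+B_sb_s(I+u),\qquad u:=\ell(\tilde y-y). \tag{16}$$

The estimate $\tilde c_s$ is the correction $c^\circ$ in (7) applied to $\tilde x_s$, and $\tilde y$ is (15) evaluated at $\tilde c_s$. As in [17], the injection preserves the total lithium.

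**Theorem 4.** Suppose Assumption 2 holds. There are $\ell_0>0$ and $C>0$, depending only on $k_\pm$, $b_s$ and $\tau_s$, with the following property. Let $0<\ell\le\ell_0$, let $I$ and the initial profiles be bounded, and initialize (16) with the correct total lithium. Then, for both electrodes,

$$\limsup_{t\to\infty}\ \sup_r|\tilde c_s(r,t)-c_s(r,t)|\le C(E_{\rm neg}+E_{\rm pos})\operatorname{osc}(I).\qquad\square$$

**Proof.** The right side of (16) is globally Lipschitz in the state, so solutions are global. The initialization ensures that the mean of $\tilde x_s$ equals $\bar c_s+b_sq$ for one scalar $q$, common to both electrodes, and $\dot q=u$. By linearity,

$$\tilde c_s(r,\cdot)-c_s(r,\cdot)=b_sq+b_s\gamma^\circ_{s,r}(\cdot/\tau_s)*u+\Delta_s(r,\cdot). \tag{17}$$

Here $\Delta_s$ is the error of $c^\circ$ for the model driven by $I$ alone from $\tilde x_s(0)-b_sq(0)\mathbf 1$. It is bounded, the free response of (1) being bounded by the maximum principle. Theorem 1(ii) gives

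$$\limsup_{t\to\infty}\ \sup_r|\Delta_s|\le\tau_s|b_s|E_s\operatorname{osc}(I).$$

The kernel in (17) has $L^1$ norm at most $\tau_s(G+2E_s)\le3\tau_sG$, whatever the mesh.

By Assumption 2, $\dot q=u=\ell(-k(t)q+v)$, where $k(t)$ lies between two positive constants and $v$ collects the contributions of the last two terms of (17). Let $|\cdot|_T$ denote the supremum over $[0,T]$, taken also over $r$ and $s$ in the case of $\Delta$. With constants independent of $\ell$ and $T$,

$$|q|_T\le|q(0)|+C|v|_T,\qquad|u|_T\le C\ell\big(|q(0)|+|v|_T\big),\qquad|v|_T\le C\big(|u|_T+|\Delta|_T\big).$$

For small $\ell_0$, these inequalities show that $q$, $u$ and $v$ are bounded. The equation for $q$ is exponentially stable and the kernels are integrable, so the same inequalities then hold for the upper limits at infinity, without $q(0)$. Hence $\limsup|q|$ and $\limsup|u|$ are at most $C\limsup\sup_{r,s}|\Delta_s|$. Substitution in (17) completes the proof. ∎

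## VI. Conclusion

We have determined the best worst-case accuracy of a static correction of a shell model under bounded currents. With equal shell widths it is asymptotic to $\frac{\sqrt\pi}{12}N^{-3/2}$. With freely chosen radii and exchange coefficients it is $e^{-\pi\sqrt{N/2}}$ up to powers of $N$. Keeping the asymptotic exactness of [1] costs at most a factor of two, and under Assumption 2 the rates carry over to an observer.

The analysis is noise-free and we report no experiments. We have not bounded the size of the correction coefficients, which governs the sensitivity to rounding errors. We also do not know whether the rate of Theorem 3 can be reached under the constraint $w_i=h_{i+1}$.

## Appendix

### Proof of Lemma 2

For $v$ with $\|v\|<\infty$ and $\bar v=0$, let $u(r):=r^{-1}\int_0^r3y^2v(y)\,dy$, so that $3rv=u'+u/r$. Integration by parts gives $3\|v\|^2=\int_0^1(u'^2+2u^2/r^2)$, first for bounded $v$ and then by density. With Hardy's inequality, we see that $v\mapsto u$ is a bijection onto $H_0^1(0,1)$ and that

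$$\int_0^1u'^2\le3\|v\|^2\le9\int_0^1u'^2. \tag{18}$$

Define

$$\mathcal Q(v):=\frac13\int_0^1u^2,\qquad\mathcal Q_N(v):=\frac13\sum_{i=1}^nw_iu(r_i)^2 .$$

If $-r^{-2}(r^2Y')'=v$ with zero boundary flux, then $3r^2Y'=-ru$, and so $\langle Y,v\rangle=\mathcal Q(v)$. If $-AY$ is the vector of shell averages of $v$, then $\kappa_i(Y_{i+1}-Y_i)=-r_iu(r_i)$, and so $\langle Y,v\rangle=\mathcal Q_N(v)$. The nonzero eigenvalues of $\mathcal Q$ and $\mathcal Q_N$ relative to $\|v\|^2$ are therefore $1/\mu_k$ and $1/\lambda_k$. We apply the min-max principle three times.

*Lower bound.* The measure $w:=\sum_iw_i\delta_{r_i}$ has mass at most 1. Using quantiles of the sum of $w$ and Lebesgue measure, remove at most $k-1$ points from $(0,1)$ so that each remaining open interval $\mathcal I$ satisfies $|\mathcal I|+w(\mathcal I)\le2/k$. If $u$ vanishes at the removed points, then

$$\int_{\mathcal I}u^2dw\le w(\mathcal I)|\mathcal I|\int_{\mathcal I}u'^2\le k^{-2}\int_{\mathcal I}u'^2 .$$

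By (18), $\mathcal Q_N(v)\le k^{-2}\|v\|^2$ on a subspace of codimension at most $k-1$. Hence $\lambda_k\ge k^2$.

*Upper bound.* Let $u$ be piecewise linear, with nodal values in the span of the vectors $(\sin(\pi ji/N))_i$, $j=1,\dots,k$. Then $\sum_i(u(r_i)-u(r_{i-1}))^2\le(\pi k/N)^2\sum_iu(r_i)^2$. Since $h_i,w_i\ge\theta/N$, (18) gives $\|v\|^2\le9\pi^2\theta^{-2}k^2\mathcal Q_N(v)$. Hence $\lambda_k\le Ck^2$.

*Comparison.* Let $[v]$ be the supremum of $|v|+|v'|$ over the open shells. On each shell, $|u|\le[v]r^2$, $|u'|\le4[v]r$ and $u''=3rv'+2u/r^2$. Thus $|(u^2)''|\le C[v]^2r^2$, and the trapezoidal rule for $\int u^2$ has error at most $C[v]^2V_ih_i^2$ on shell $i$. Its interior weights are $(h_i+h_{i+1})/2$, and $u(0)=u(1)=0$. Consequently

$$|\mathcal Q_N(v)-\mathcal Q(v)|\le C\delta[v]^2. \tag{19}$$

If $v\in\operatorname{span}(\phi_1,\dots,\phi_k)$, the bounds on $\phi_j$ and $\phi_j'$ give $[v]\le Ck^3\|v\|$. If $v\in\operatorname{span}(\psi_1,\dots,\psi_k)$, then

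$$\kappa_i|v_{i+1}-v_i|=\Big|\sum_{j\le i}V_j(Av)_j\Big|\le r_i^{3/2}\lambda_k\|v\| .$$

As $\bar v=0$ and $w_i\le h_i$, this implies $[v]\le\frac13\lambda_k\|v\|\sum_ih_ir_i^{-1/2}\le Ck^2\|v\|$. Applying (19) on these two subspaces gives $|1/\lambda_k-1/\mu_k|\le C\delta k^6$. We conclude by multiplying by $\lambda_k\mu_k\le Ck^4$. ∎

### Proof of Lemma 6

Let $a:=\pi\sqrt2$ and write $z=e^{a\sqrt L-s}$, so that $\varepsilon_L\sqrt z=e^{-s/2}$. The first inequality is trivial for $s<0$, so we assume $0\le s\le a\sqrt L$.

Let $\Lambda(y):=\log\coth(|y|/2)$. This function is even, decays like $2e^{-|y|}$, and has integral $\pi^2/2$. We have

$$\Big|\frac{z-\nu_j}{z+\nu_j}\Big|=e^{-\Lambda(s-a\sqrt j)} .$$

Put $\Lambda_*:=\min(\Lambda,\Lambda(1/L))$. Then $\Lambda_*\le C\log L$ and $\int(\Lambda-\Lambda_*)\le C/L$. The function $y\mapsto\Lambda_*(s-a\sqrt y)$ is unimodal, so its total variation is $O(\log L)$. Comparing the sum with an integral and substituting $\xi=a\sqrt y$, we obtain

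$$\sum_{j=1}^L\Lambda_*(s-a\sqrt j)=\frac1{\pi^2}\int_0^{a\sqrt L}\xi\,\Lambda(s-\xi)\,d\xi+O(\log L). \tag{20}$$

Taken over all of $\mathbb R$, the first term on the right equals $s/2$. The part $\xi<0$ is $O(1)$. The part $\xi>a\sqrt L$ is nonnegative, and it is $O(1)$ when $s\le a\sqrt L-\log L$, that is, when $z\ge L$.

For $z\ge L$, the sum in (20) is thus at least $s/2-C\log L$. Since $\Lambda\ge\Lambda_*$, this is the first inequality. For $z=\nu_i$, the sum is at most $s/2+C\log L$. Moreover $|a\sqrt i-a\sqrt j|\ge1/L$ for $j\ne i$, so the truncation does not affect these terms. This is the second inequality. ∎
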